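# Bounded Degree Arc-Connected Subgraphs at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a cheapest $k$-arc-connected spanning subgraph of a directed graph on $n$ vertices, subject to bounds on all indegrees and outdegrees. Whenever the natural linear programming relaxation is feasible, we find in polynomial time a subgraph that costs at most the optimum of the relaxation, violates the degree bounds by at most 5, and is $(k-\Delta)$-arc-connected, where $\Delta=\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. The loss $\Delta$ does not depend on $k$, and the connectivity guarantee is informative when $k>\Delta$.

The result holds for every integer-valued crossing supermodular requirement. When costs are nonnegative, arcs may be bought several times and degrees are unconstrained, it gives a $(1+\Delta/k)$-approximation.

## 1 Introduction

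We are given a loopless directed graph $G=(V,A)$ with $n$ vertices, costs $c:A\to\mathbb{Q}$, an integer $k$, and integer lower and upper bounds on every indegree and outdegree. We seek a cheapest $k$-arc-connected spanning subgraph that respects the bounds. Parallel arcs are allowed, but each arc may be used only once. The natural relaxation is

$$
(LP)\qquad
\begin{array}{lll}
\min & c(x)=\sum_a c_ax_a\\
\text{s.t.} & x(\delta^+(Y))\ge k & \emptyset\ne Y\subsetneq V\\
& l^{\pm}(v)\le x(\delta^{\pm}(v))\le u^{\pm}(v) & v\in V\\
& 0\le x_a\le 1 & a\in A,
\end{array}
$$

where $\delta^+(Y)$ and $\delta^-(Y)$ are the sets of arcs leaving and entering $Y$.

**Theorem 1.** *There is an integer $\Delta=\Delta(n)=\exp(O(\sqrt{\log n\log\log n}))$ such that, if (LP) is feasible, one can find in polynomial time a $(k-\Delta)$-arc-connected spanning subgraph that costs at most the optimum of (LP) and violates each degree bound by at most 5.*

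For undirected graphs, guarantees of this kind are well understood. Goemans [7] found spanning trees of optimal cost with degree violation 2, and Singh and Lau [17] reduced the violation to 1. For $k$-edge-connectivity, Goemans kept the optimal cost and the violation 2 at the price of half the connectivity. Hershkowitz, Klein and Zenklusen [10] showed that, without degree bounds, a loss of 10 in connectivity suffices. Kumar and Swamy [12] reduced the loss to 2 or 3, according to the parity of $k$, and also handled degree bounds. See also [5, 16].

Much less is known for directed graphs. Without degree bounds, the union of two rooted solutions is a 2-approximation, an idea going back to Frederickson and JáJá [4]. Hajiaghayi and Yun [9] recently improved on this factor for $k=1$. For unit costs the ratio is $1+O(1/k)$ [6, 9, 13], by arguments that count fractional arcs. With degree bounds, Lau et al. [14] and Bansal, Khandekar and Nagarajan [1] lose constant factors in both cost and degree. The latter also show that, already for arborescences, keeping the requirement exactly and violating degrees only by an additive constant can cost an unbounded multiple of the LP value. We know of no earlier result that, for general costs, finds a subgraph of optimal cost with a connectivity loss independent of $k$, even without degree bounds.

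Theorem 1 is the case $f\equiv k$ of a rounding theorem. A function $f$ on the nonempty proper subsets of $V$ is *crossing supermodular* if $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\neq\emptyset$ and $X\cup Y\ne V$.

**Theorem 2.** *Let $f$ be an integer-valued crossing supermodular function, given by an oracle. Let $x\in[0,1]^A$ be rational, with $x(\delta^+(Y))\ge f(Y)$ for all $\emptyset\ne Y\subsetneq V$. The algorithm of Figure 1 finds in polynomial time a vector $z\in\{0,1\}^A$, equal to $x$ wherever $x$ is integral, such that*

*(i) $c(z)\le c(x)$;*

*(ii) $|z(\delta^{\pm}(v))-x(\delta^{\pm}(v))|<6$ for all $v\in V$;*

*(iii) $z(\delta^+(Y))\ge f(Y)-\Delta$ for all $\emptyset\ne Y\subsetneq V$.*

The undirected algorithms drop a cut constraint once it is nearly met by integral edges. In directed graphs the resulting errors can add up. Suppose that a vertex $v$ has one arc to each of $u_1,\dots,u_k$, and that each $u_i$ has $k-1$ arcs back to $v$ and two outgoing arcs of value $1/2$. All $2^k$ sets consisting of $v$ and some of the $u_i$ are tight. A unit error at each $u_i$ is harmless for $\{v,u_i\}$, but destroys the cut around the whole group.

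We therefore never drop a cut constraint. Instead we put small weights, called *tokens*, on vertices, and relax each cut by the total weight on one of its sides, up to a cap $t$. This preserves uncrossing. The proof then rests on three facts.

* If a laminar family of tight sets has $N$ leaves, then all but $O(N)$ of its equations are flow conservation equations in an auxiliary graph.
* Tokens of one sign act as a steady leak in that graph, which a long path of fractional arcs cannot sustain. Total weight $O(N\log n)$ is enough to make the tight sets that have not reached the cap dispensable.
* A set that has reached the cap contains weight $t$. Thus the number of leaves falls by a factor of roughly $t$.

Each such *stage* must protect what earlier stages achieved. This forces the caps to shrink by a polylogarithmic factor from one stage to the next, and determines $\Delta$.

> 1. Let $L=\lceil\log_2n\rceil$ and $P=CL^2$, for a large integer constant $C$. Let $J$ be least with $P^{J(J-1)/2}\ge n$. Set $N=n$ and $g=f$.
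> 2. For $t=P^J,P^{J-1},\dots,P$, run a stage: an opening walk followed by $O(L)$ rounds. Then replace $g$ by $g-t$ and $N$ by $\max(1,NP/t)$.
> 3. Round the remaining fractional arcs, taking only costs and degrees into account.
>
> **Figure 1. The rounding algorithm.**

Several ingredients are borrowed. The uncrossing and the counting of arc ends follow Jain [11] and Melkonian and Tardos [15]. We keep a degree equation until few fractional arcs remain in it, as in [2, 17]. Tokens are related to the ghost values of [10], which also relax constraints in a way that permits uncrossing. The guards of Section 2 adapt the device of fixing a sparse set of prefix sums, used by Bohus [3] for permutations.

Section 2 proves Theorem 2. Section 3 gives consequences, and Section 4 discusses the size of the loss.

## 2 The Rounding Theorem: Details and Proofs

**Signed Sets.** Fix a vertex $r$. A *signed set* is a nonempty set $S\subseteq V\setminus\{r\}$ together with a sign. If $S$ is positive, $\delta(S)$ means $\delta^+(S)$. If $S$ is negative, $\delta(S)$ means $\delta^-(S)$ and $f(S)$ means $f(V\setminus S)$. Call a function $h$ on signed sets *uncrossable* if

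$$h(S)+h(T)\ge h(S\cap T)+h(S\cup T)\tag{1}$$

whenever $S,T$ have the same sign and $S\cap T\neq\emptyset$, and

$$h(S)+h(T)\ge h(S\setminus T)+h(T\setminus S)\tag{2}$$

whenever they have opposite signs and neither contains the other. In (2), $S\setminus T$ has the sign of $S$ and $T\setminus S$ that of $T$. For $x\ge0$ the function $x(\delta(S))-f(S)$ is uncrossable, since (1) and (2) both express crossing submodularity.

A laminar family of signed sets forms a forest under inclusion. If a set occurs with both signs, we make one copy the child of the other. Two vertices lie in the same *bag* if they belong to the same members.

A *chain* is a maximal sequence $X_1\subseteq\dots\subseteq X_q$ in which each $X_i$ is the only child of $X_{i+1}$. It has *bottom* $X_1$, *top* $X_q$ and *region* $X_q\setminus X_1$. Distinct chains have disjoint regions, and a family with at most $N$ leaves has at most $2N$ chains.

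**Stages and Tokens.** Fix a stage, with parameters $g$, $t$ and $N\ge1$. From now on $x$ is the current vector and $s(S)=x(\delta(S))-g(S)$.

A *token* has a vertex, a sign and a positive weight, and is either *free* or *frozen*. A token whose weight reaches zero is discarded. Let $\theta(S)$ be the weight of the tokens in $S$ that have the sign of $S$, and let $\Theta$ be the weight of all tokens. We maintain

$$s(S)+\min(\theta(S),t)\ge0\quad\text{for all signed sets }S.\tag{3}$$

The second term is monotone and submodular for each sign, so the left side is uncrossable.

A set is *tight* if it satisfies (3) with equality. A tight set is *low* if $\theta(S)<t$ and *high* otherwise. A high set is *critical* if $\theta(S)=t$. We maintain a laminar family $\mathcal L$ of tight sets, empty at the start of the algorithm.

A stage begins with no tokens. When it ends, we discard the tokens and the low members of $\mathcal L$. As $g$ then drops by $t$, (3) holds for the next stage and the remaining members are tight.

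The analysis rests on the following property, which we assume until it is proved in Lemma 12.

$$\text{Throughout the stage, }\mathcal L\text{ has at most }N\text{ leaves.}\tag{$*$}$$

Constants hidden in $O(\cdot)$ never depend on $C$.

**The Walk.** An arc is *live* if $0<x_a<1$. Other arcs never change again. Each arc has two *ends*, located at its tail and its head. The *variables* are the values of the live arcs and the weights of the free tokens. A *walk* changes the variables while preserving these equations:

* (E1) For $S\in\mathcal L$: $s(S)+\theta(S)=0$ if $S$ is low, $s(S)=-t$ if $S$ is high, and also $\theta(S)=t$ if $S$ is critical.
* (E2) $\Theta$ is constant.
* (E3) $x(\delta^+(v))$ is constant if $\delta^+(v)$ has at least 7 live arcs, and likewise for $\delta^-(v)$.
* (E4) $x(\delta(X))$ is constant for each $X$ in a prescribed family of signed sets, the *guards*.

While some nonzero direction preserves the equations, we orient it so that the cost does not increase, and follow it until one of the following happens:

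* an arc becomes integral or a token vanishes;
* a member of $\mathcal L$ becomes critical;
* some set is about to violate (3).

If only the last event occurs, we add such a set to $\mathcal L$, using the next lemma.

**Lemma 3.** *The set can be chosen so that $\mathcal L$ remains laminar.*

*Proof.* Let $S$ be tight at the current point and violated just beyond it. The members of $\mathcal L$ are tight at both points. Suppose that $S$ *overlaps* some $T\in\mathcal L$, meaning that $S\cap T$, $S\setminus T$ and $T\setminus S$ are nonempty. Apply (1) or (2) to the left side of (3). Both resulting sets are tight at the current point, and one is violated just beyond it. By laminarity, that set overlaps only members that $S$ overlaps, and it does not overlap $T$ (see [11]). Repeat until no overlap remains. The final set is not in $\mathcal L$, since it is about to be violated. $\square$

The walk ends when no direction remains. A low member that becomes critical still satisfies its former equation. Hence every equation of type (E1) stays in force until we create tokens or remove members.

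**Rings.** Let $S'\subset S$ be members of one chain of $\mathcal L$ that have the same sign, with no member of that sign between them. If both are low or both are high, we call $R=S\setminus S'$ a *ring*. It inherits their sign, and is low or high as they are.

* A positive ring *claims* the tails of the arcs from $R$ to $V\setminus S$ and the heads of the arcs from $S'$ to $R$.
* A negative ring *claims* the heads of the arcs from $V\setminus S$ to $R$ and the tails of the arcs from $R$ to $S'$.

Let $\mathrm{out}(R)$ and $\mathrm{in}(R)$ be the sets of live arcs whose tails and heads, respectively, are claimed by $R$. Subtracting the equation of $S'$ from that of $S$ gives

$$\pm\big(x(\mathrm{out}(R))-x(\mathrm{in}(R))\big)+\theta(R)=b_R\in\mathbb Z.\tag{4}$$

Here $\pm$ is the sign of $R$, and the term $\theta(R)$ is omitted if $R$ is high.

**Lemma 4.** *Every end is claimed by at most one ring.*

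*Proof.* Rings of the same sign are disjoint. Suppose that a positive ring $S\setminus S'$ and a negative ring $T\setminus T'$ share a vertex. They belong to the same chain, so $T'\subset S$ and $S'\subset T$. If both claimed a tail, the head would lie in $T'\setminus S$. If both claimed a head, the tail would lie in $S'\setminus T$. Both sets are empty. $\square$

Define a multigraph $H$ whose nodes are the rings and one extra node, the *ground*. A live arc is an edge between the rings claiming its ends, with the ground used for unclaimed ends. A free token that appears in the equation (4) of a ring joins that ring to the ground. Any other free token is a loop at the ground. With suitable orientations, the directions preserving all equations (4) are exactly the circulations in $H$.

For a subgraph $H'$, let $\beta(H')$ be the dimension of its cycle space and let $\lambda(H')$ be its number of rings of degree one. Define its *excess* by

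$$\xi(H')=\deg(\text{ground})+\sum_R(\deg R-2)^+ .$$

The number of edges minus the number of nonisolated rings is at most $\beta(H')$. Therefore

$$\xi(H')\le2\beta(H')+\lambda(H').\tag{5}$$

Let $\mu(B)$ count the ends of arcs of $H'$ that lie in a bag $B$ of $\mathcal L$. Set aside two ends for each ring, or all its ends if it claims fewer. At most $\xi(H')$ ends remain, and a bag meets at most two rings. Hence

$$\sum_B(\mu(B)-4)^+\le\xi(H').\tag{6}$$

**Lemma 5.** *If a walk ends with $e$ equations of types (E3) and (E4), then $\beta(H)\le11N+e$.*

*Proof.* Among the members of one sign in one chain, the high ones contain the low ones. So at most four members per chain are not the outer set of a ring. Their equations, at most $8N$ in all, together with (4) imply the tightness equations of all members.

The equation $\theta(S)=t$ is needed only for the minimal critical members of each sign, of which there are at most $2N$. Indeed, no token of that sign lies between two nested critical members. Counting (E2), we have at most $10N+1+e$ equations besides (4). They exclude every nonzero circulation. $\square$

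To *prune* a graph is to delete, repeatedly, the edge at a ring of degree one. By (4), a pruned variable stays constant as long as the equations remain in force and no token is freed.

**The Opening Walk.** A stage starts with a walk without guards.

**Lemma 6.** *After the opening walk, there are at most $22N$ equations of type (E3), and the live ends satisfy*

$$\sum_B(\mu(B)-4)^+\le66N.\tag{7}$$

*Proof.* There are no tokens, so by (4) no ring has degree one. A bag with $\mu$ live ends accounts for at most $\lfloor\mu/7\rfloor\le(\mu-4)^+/3$ equations of type (E3). Thus $e\le\xi(H)/3$ by (6). Lemma 5 and (5) give $\xi(H)\le22N+2\xi(H)/3$, so $\xi(H)\le 66N$. $\square$

The number of equations of type (E3) never increases. By (7), only $O(n)$ arcs are live after the first opening walk.

**The Rounds.** Let $\mathcal H$ be the family of high members of $\mathcal L$. A live end is *crowded* if its bag in $\mathcal H$ contains more than 8 live ends. Let $U$ be the set of live arcs with a crowded end. During a stage $\mathcal H$ only grows, so $U$ only shrinks.

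A round starts from a state satisfying (7), and does nothing if $U$ is empty. Otherwise let $\varepsilon=KN/|U|$. The constant $K$ is fixed in Lemma 9, and until then hidden constants do not depend on it.

*Step 1.* Save a copy $\mathcal B$ of $\mathcal L$. Remove the low members from $\mathcal L$ and free all existing tokens. For each $a\in U$, create a frozen positive token at its tail and a frozen negative token at its head, both of weight $\varepsilon$. This preserves (3) and the tightness of the high members. Then perform $O(L)$ walks, with guards chosen as follows.

In each bag of $\mathcal B$, call four live ends *regular*, or all of them if there are fewer. By (7), at most $66N$ live ends are irregular. Initially all variables are *mobile*. After each walk we prune the subgraph of $H$ formed by the mobile variables, and only the survivors remain mobile. The others are constant for the rest of Step 1.

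For each chain $Q$ of $\mathcal B$ and each bag $B$ of $\mathcal L$, we keep a subchain $Q_B$ containing the top and the bottom of $Q$, such that

$$B\text{ has at most 12 regular mobile ends between consecutive members of }Q_B.\tag{8}$$

The guards are the members of all the $Q_B$. For the first walk $Q_B=Q$. After a walk, each bag inherits the subchains of the old bag containing it, and we thin them until they are minimal subject to (8). Thus every guard has been a guard since the round began.

Let $x^0$, $\mathcal L_0$ and $H_0$ denote $x$, $\mathcal L$ and the unpruned graph $H$ at the end of Step 1.

**Lemma 7.** *After $O(L)$ walks, $\beta(H_0)=O(N)$.*

*Proof.* Let $\xi_i$ be the excess of the pruned graph after the $i$th walk, and let $\mu$ count mobile ends. By minimality, each interior member of $Q_B$ has more than 12 mobile ends of $B$ between its two neighbours. Each end is counted for at most two such members. So a bag $B$ contributes no interior guard if $\mu(B)\le12$, and at most $\mu(B)/6\le(\mu(B)-4)/4$ otherwise.

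By (6), the next walk has at most $4N+\xi_i/4$ guards. Lemmas 5 and 6 and inequality (5) give $\xi_{i+1}\le74N+\xi_i/2$. Since $\xi_1=O(n)$, after $O(L)$ walks there are only $O(N)$ guards. Now apply Lemma 5. $\square$

*Step 2.* Let $M^+$ be the set of live arcs of $U$ that belong to $\delta(S)$ for some low positive $S\in\mathcal L_0$. Define $M^-$ in the same way from the low negative members. We assume $|M^+|\ge|M^-|$. In the other case, exchange the two signs, and heads with tails, in what follows.

Call the arcs of $M=M^+$ *marked*. Free all tokens except the new positive tokens of the marked arcs.

A ring is *balanced* if it claims exactly two live ends and the left side of (4) becomes zero when each $x_a$ is replaced by $x_a-\frac12$. A low positive ring is *degenerate* if it claims at most two live ends and is not balanced. We repeat the following until a pass frees no token:

* Perform a walk without guards.
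* Free the tokens of the marked arcs that are no longer live, and all frozen tokens lying in degenerate rings.

**The Progress of a Round.** We use two observations.

First, suppose that a ring claims one or two live ends and that its equation involves no token. Then it is balanced. Indeed, one end is impossible by integrality, and for two ends the shifted left side is an integer of absolute value less than 1.

Second, the tail $u$ of a marked arc is claimed by any positive ring containing it, and by no negative ring. To see this, let $S$ be a positive member that the arc leaves. The outer set of a positive ring containing $u$ is the smallest positive member containing $u$, so it lies in $S$. If a negative ring $T\setminus T'$ contains $u$, then every member containing $u$ contains $T'$. In particular $S$ does, so the head is not in $T'$.

**Lemma 8.** *At the end of Step 2, (7) holds, there are $O(N+\Theta)$ free tokens, and $O(N/\varepsilon+N+\Theta)$ marked arcs are live.*

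*Proof.* No degenerate ring contains a frozen token. So the edge at a ring of degree one must be a free token of positive integer weight. Pruning removes only these tokens, at most $\Theta$ of them. The pruned graph has excess at most $66N$, by Lemmas 5 and 6 and inequality (5). This gives (7). It also bounds the remaining free tokens, since each is incident with the ground.

Consider first the live marked arcs whose tokens are still frozen. Call a ring *good* if it has degree two and both its edges are arcs. By the bound on the excess, all but $O(N)$ live ends are claimed by good rings. Every good ring is balanced: by the first observation if its equation involves no token, and by the stopping rule otherwise.

Sum the quantity

$$\sum_{a\in\mathrm{out}(R)}\big(x_a-\tfrac12\big)-\sum_{a\in\mathrm{in}(R)}\big(x_a-\tfrac12\big)$$

over all good rings $R$. An arc with both ends claimed by good rings cancels, so the sum is $O(N)$ in absolute value. On the other hand, a low positive good ring contributes $-\theta(R)$, and every other good ring contributes zero. Hence the low positive good rings contain $O(N/\varepsilon)$ frozen tokens.

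No frozen token lies in a high positive ring. Such a ring would be contained in a positive member $S$ that was low in $\mathcal L_0$, and hence still has $\theta(S)\le t$, whereas the inner set of the ring already has weight $t$. By the second observation, therefore, $O(N/\varepsilon+N)$ live marked arcs have frozen tokens.

Now consider a live marked arc whose token was freed because of a degenerate ring $R$. At that moment $R$ claimed the tail of the arc and at most one other live end. The equation of $R$ still holds. If $\theta(R)$ were now zero, it would force these one or two arcs to be integral, because $R$ was not balanced. So $R$ now contains a free positive token, to which we charge the arc.

The positive rings containing a given vertex can only shrink as $\mathcal L$ grows. The first of them to be found degenerate had all its frozen tokens freed, and contained the tails of at most two live marked arcs. So each free token is charged at most twice. $\square$

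**Lemma 9.** *For a suitable constant $K$, a round replaces $U$ by a set $U'$ with $|U'|\le0.9|U|+O(N+\Theta)$.*

*Proof.* Let $q$ be the number of marked arcs that remain live. By Lemma 8, $q=O(|U|/K+N+\Theta)$. Clearly

$$|U'|\le|U|-|M|+q.\tag{9}$$

Let $H_1$ be the subgraph of $H_0$ formed by the arcs that remain live. The equations of the rings of $\mathcal L_0$ still hold, so each ring of degree one in $H_1$ contains a token of its sign. There are at most $q+O(N+\Theta)$ tokens. By (5) and Lemma 7, $\xi(H_1)\le q+O(N+\Theta)$.

Set aside two live ends for each high ring of $\mathcal L_0$, or all its live ends if it claims fewer. A bag of the final family $\mathcal H$ meets at most two such rings, so fewer than half of the crowded ends are set aside.

Among the crowded ends not set aside, all but $\xi(H_1)$ are claimed by low rings of $\mathcal L_0$. The arc of such an end lies in $U$ and in the cut of a low member of $\mathcal L_0$. It therefore belongs to $M^+\cup M^-$, whose arcs have at most $4|M|$ ends. Hence

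$$|U'|\le2\xi(H_1)+8|M|.\tag{10}$$

Adding (10) to eight times (9) gives $9|U'|\le8|U|+O(|U|/K+N+\Theta)$. Now choose $K$ large. $\square$

Each round adds weight at most $2KN$. After $O(L)$ rounds, both $\Theta$ and $|U|$ are therefore $O(NL)$. For large $C$, the stage ends with

$$\Theta+2|U|\le NP/4.\tag{11}$$

**Few Leaves.** It remains to prove $(*)$. Define the *reserve* of a signed set by $\rho(S)=s(S)+t$. This function is uncrossable, and it is nonnegative by (3). Tight sets have reserve at most $t$. So do guards, since they were tight when the round began and their cut values have not changed.

Say that $x$ has *property $(\Gamma,W)$* if

$$\sum_{i=1}^p\big(\Gamma-\rho(Y_i)\big)\le W\quad\text{for all pairwise disjoint signed sets }Y_1,\dots,Y_p .$$

If $\Gamma>t$, this implies that $\mathcal L$ has at most $W/(\Gamma-t)$ leaves.

To track the property, we replace the $Y_i$ by subsets whose cuts have changed little. To *shrink* the $Y_i$ at *price* $\pi$ is to replace each by a nonempty subset, possibly of the other sign, so that the total reserve grows by at most $\pi$. A set $X$ *splits* $Y$ if both $Y\cap X$ and $Y\setminus X$ are nonempty.

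**Lemma 10.** *Let $Y_1,\dots,Y_p$ be pairwise disjoint signed sets.*

*(a) If $\rho(X)\le t$, they can be shrunk at price $t$ so that $X$ splits none of them.*

*(b) If $X_1\subseteq\dots\subseteq X_q$ have reserve at most $t$ and $Y\subseteq X_q\setminus X_1$, then $Y$ can be shrunk at price $2t$ so that no $X_j$ splits it.*

*(c) If a laminar family has at most $N$ leaves and its members have reserve at most $t$, the $Y_i$ can be shrunk at price $(4N+2p)t$ so that each lies in one bag.*

*Proof.* (a) Process the split sets $Y$ one at a time, modifying $X$ as we go. If $Y$ has the sign of $X$, replace $(Y,X)$ by $(Y\cap X,\,X\cup Y)$. If it has the opposite sign and $X\not\subseteq Y$, replace $(Y,X)$ by $(Y\setminus X,\,X\setminus Y)$. By (1) and (2), $\rho(X)+\sum_i\rho(Y_i)$ does not increase. The intersections of $X$ with the unprocessed sets are unchanged.

In the remaining case $X\subseteq Y$, so no other unprocessed set meets $X$. We then replace $Y$ by $X$ and stop. Since reserves are nonnegative, the total price is at most the original $\rho(X)$.

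(b) Intersect $Y$ with the smallest $X_j$ of its own sign that meets it, if there is one. Then subtract the largest $X_j$ of the opposite sign that does not contain it, if there is one. Inequality (2) applies to the second operation because $Y$ is disjoint from $X_1$. Each operation has price at most $t$, and afterwards no $X_j$ splits $Y$.

(c) Apply (a) to the tops and bottoms of all chains, at most $4N$ sets. Each $Y_i$ now lies in a bag or in the region of a chain. In the latter case apply (b). $\square$

**Lemma 11.** *Consider one walk of Step 1, or the whole of Step 2. Suppose that $(*)$ has held up to its start, and that $x$ then has property $(\Gamma,W)$. Throughout it, $x$ has property $(\Gamma-O(t),\,W+O(tN+\Theta))$.*

*Proof.* Fix a moment and pairwise disjoint signed sets $Y_1,\dots,Y_p$. We shrink them at price $O(t)(N+p)$ to sets whose cut values have changed by $O(p+N+\Theta)$ in total since the start. Applying the initial property to the shrunk sets then proves the lemma.

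*A walk of Step 1.* Apply Lemma 10(a) to the tops and bottoms of the chains of $\mathcal B$. Then apply Lemma 10(c) to $\mathcal L$ as it was at the start of the walk. Each $Y_i$ now lies in a bag $B$ of that family. It also lies in a bag of $\mathcal B$ or in the region of a chain $Q$ of $\mathcal B$. In the latter case, apply Lemma 10(b) to $Q_B$.

By (8), each resulting set contains at most 12 regular ends of arcs that were mobile at the start of the walk. Only such arcs have moved, each by at most 1. So the total change is at most $12p+66N$.

*Step 2.* By Lemma 10(c), we may assume that each $Y_i$ lies in a bag of $\mathcal L_0$. Together they meet at most $2p$ rings of $\mathcal L_0$. Put $\sigma=x-x^0$.

By Lemma 7, deleting $O(N)$ arcs and all token edges from $H_0$ leaves a forest. Let $d_R$ be the absolute value of the net outflow of $\sigma$ at the ring $R$, counting forest arcs only. The equations (4) still hold, and the token weights have changed by at most $2\Theta$ in total. Hence $\sum_Rd_R=O(N+\Theta)$.

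Root the component of the ground at the ground, and the other components arbitrarily. For a forest arc $a$, let $\alpha_a$ be the minimum of 1 and the sum of $d_R$ over the rings below $a$. Then $|\sigma_a|\le\alpha_a$. For a node $R$, let $A_R$ be the sum of $\alpha$ over the arcs to its children.

If $a$ joins a ring $R$ to its parent, then $\alpha_a\le\min(1,A_R+d_R)$, and so $(A_R-1)^+\le A_R+d_R-\alpha_a$. These inequalities telescope to

$$A_{\text{ground}}+\sum_R(A_R-1)^+\le\sum_Rd_R .$$

The forest arcs at a ring $R$ have moved by at most $2+(A_R-1)^+$ in total, and those at the ground by at most $A_{\text{ground}}$. Including the deleted arcs, the arcs with an end in some $Y_i$ have therefore moved by at most $4p+O(N+\Theta)$. $\square$

**Lemma 12.** *If $C$ is large enough, $(*)$ holds in every stage.*

*Proof.* In the first stage $N=n$, and there is nothing to prove. Consider a later stage, and let bars denote values at the end of the previous one. Then $\bar t=Pt$ and $\bar NP\le N\bar t$. By (11),

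$$\bar\Theta+2|\bar U|\le NPt/4 .$$

Constraint (3) of the previous stage gives $\rho(S)\ge\bar t-\bar\theta(S)$ for every signed set $S$. So the stage begins with property $(Pt,\bar\Theta)$, and in particular with at most $N$ leaves.

For the opening walk, shrink any $p$ disjoint signed sets into bags of the initial family, which is $\bar{\mathcal H}$, using Lemma 10(c). The shrunk sets contain at most $8p+2|\bar U|$ ends of initially live arcs. So property $(Pt-2t-8,\ NPt/4+4Nt)$ holds throughout this walk.

We now apply Lemma 11 inductively, $O(L^2)$ times in all. Since $\Theta=O(NL)\le Nt$, each application lowers $\Gamma$ by $O(t)$ and raises $W$ by $O(Nt)$. As $P=CL^2$, we always have $\Gamma\ge3Pt/4$ and $W\le NPt/2$. Hence $W/(\Gamma-t)\le N$. This gives $(*)$ during each application, and so justifies the next. $\square$

**Proof of Theorem 2.** The stage with $t=P^j$ divides $N$ by $P^{j-1}$, down to a minimum of 1. By the choice of $J$, the last stage has $N=1$ and $t=P$. By (11) it has $\Theta<t$, so no set is high and $V$ is the only bag of $\mathcal H$. At most $\max(4,|U|)\le P$ arcs therefore remain live.

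We round these arcs so that every indegree and outdegree becomes the floor or the ceiling of its current value. These constraints form a bipartite, totally unimodular system, so this can be done without increasing the cost. Let $z$ be the result.

No step increases the cost, which gives (i). A degree keeps its original value until it has at most six live arcs, or until the last rounding. This gives (ii). Each stage lowers the requirement by its cap, and the last rounding loses at most $P$ on any cut. Thus (iii) holds with

$$\Delta=P+\sum_{j=1}^JP^j\le3P^J .$$

By minimality, $J\le2+\sqrt{2\ln n/\ln P}$. Hence $\Delta\le3P^2\exp\big(\sqrt{2\ln n\ln P}\big)$, which is $\exp(O(\sqrt{\log n\log\log n}))$.

For the running time, there are $O(nL)$ tokens in a stage and at most $4n$ members in $\mathcal L$. So there are polynomially many walks, each with polynomially many steps. Directions are found by Gaussian elimination. Constraint (3) says that $s+\theta$ and $s+t$ are both nonnegative, and both are submodular on the sets of one sign containing a given vertex. The step length and a blocking set can therefore be found by submodular minimization and the ellipsoid method [8]. The proof of Lemma 3 is algorithmic.

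Finally, the equations have coefficients in $\{0,1\}$, so directions can be taken integral and of polynomial size. Each step then multiplies the common denominator by an integer of polynomial size, and all numbers remain of polynomial size. $\square$

**A Polyhedral Form.** Since the costs may have either sign, Theorem 2 can be stated without them.

**Corollary 13.** *Every feasible solution $x$ of (LP) is a convex combination of $(k-\Delta)$-arc-connected spanning subgraphs that violate each degree bound by at most 5.*

*Proof.* Otherwise some rational cost vector makes $x$ strictly cheaper than all these subgraphs, contradicting Theorem 2. $\square$

## 3 Other Requirements and Multiple Copies

Theorem 2 covers rooted connectivity. Take $f(Y)=k$ if $Y$ contains the root, and $f(Y)=0$ otherwise. It also covers augmentation, since subtracting the cut function of a fixed directed graph preserves crossing supermodularity. The latter remark handles the version in which arcs may be bought repeatedly.

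**Corollary 14.** *For a strongly connected directed graph with nonnegative costs and no degree bounds, one can find in polynomial time a $k$-arc-connected spanning multi-subgraph of cost at most $1+\Delta/k$ times the optimum of the cut relaxation.*

*Proof.* Let $x\ge0$ be an optimal solution of the cut relaxation, and put $y=(1+\Delta/k)x$. Apply Theorem 2 to $y-\lfloor y\rfloor$ with $f(Y)=k+\Delta-\lfloor y\rfloor(\delta^+(Y))$. Return $\lfloor y\rfloor+z$. $\square$

Applying Theorem 2 to a constant vector shows that a highly connected directed graph can be thinned almost proportionally.

**Corollary 15.** *Let $G$ be a $k$-arc-connected directed graph with arc weights, and let $\alpha\in[0,1]$ be rational. Then $G$ has a $(\lfloor\alpha k\rfloor-\Delta)$-arc-connected spanning subgraph with at most $\alpha$ times its weight, in which every indegree and outdegree differs by less than 6 from $\alpha$ times its value in $G$.*

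## 4 Towards a Smaller Loss

Theorem 1 falls short of the undirected results in one respect: the connectivity loss grows with $n$. The growth comes from Lemma 11. A stage with cap $t$ creates a reserve of about $t$, but may consume $O(t\log^2n)$ of the reserve created before it. If all stages could share one polylogarithmic cap, $O(\log n)$ stages would suffice, and the following would hold.

**Conjecture 16.** *Theorem 2 holds with $\Delta=(\log n)^{O(1)}$.*

We do not know whether a constant loss is possible, even for $f\equiv k$ and without degree bounds.
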